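# On the Limits of Second-Order Convergence for Biased Policy Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic algorithms follow a biased gradient, because trajectories are cut at a horizon $H$ and the critic has an approximation error $\epsilon_{app}$. Mu and Klabjan (2024) proved that these algorithms escape saddle points when the bias is of the order of the step size $\mu$, and proposed an extension to irremovable critic error. We determine how far such an extension can go. Let $\beta=\epsilon_{app}+\gamma^H$, where $\gamma$ is the discount factor. For small $\mu\le\beta^2$, the largest Hessian eigenvalue of the return at the output is, in the worst case,
$$\Theta\Big(\min\big\{1,\sqrt{\beta\log(1/\mu)}\big\}\Big).$$
Smaller steps therefore weaken the guarantee, and no positive bias is small enough for all step sizes. In particular, we give one problem on which, for every finite $H$, actor-critic with an exact critic and decreasing steps can converge to a line of strict saddle points, although its noise excites every direction. Separately, we show that with steps of order $\epsilon^2$, the tolerable level of unstructured bias is $\epsilon^{5/4}$, up to logarithmic factors.

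## 1 Introduction

First-order guarantees for policy gradient degrade gracefully with bias. If the bias is at most $\beta$, any sufficiently small step size yields a policy whose gradient has norm $O(\beta)$. Such a policy may still be a saddle point, so one would also like to bound the largest eigenvalue of the Hessian.

Mu and Klabjan (2024) obtain such a bound by tying the bias to the step size. They reach an $\epsilon$-second-order stationary point in $\tilde O(\epsilon^{-6.5})$ iterations with $\mu=O(\epsilon^2)$ and bias $O(\mu)$. For actor-critic, this requires a critic that can represent the value function exactly and a horizon of order $\log(1/\mu)$. Their conclusion proposes allowing a fixed approximation error.

The natural guess is that a fixed bias $\beta$ leaves curvature $O(\sqrt\beta)$ once the step size is small enough. We show that this guess is false, as is every other bound that depends only on $\beta$ and vanishes with it. We then find the correct bound up to a constant factor.

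**Related Work**

*Escaping Saddle Points.* Unbiased stochastic approximation avoids unstable points when its noise is rich enough (Pemantle, 1990). Finite-time results include Daneshmand et al. (2018), Vlaski and Sayed (2019), Jin et al. (2021), and the $\tilde O(\epsilon^{-3.5})$ rate of Fang et al. (2019). Our subject is the accuracy that remains attainable under bias, and we do not improve the best unbiased rate.

*Biased Gradients.* First-order guarantees under persistent bias are given by Tadić and Doucet (2017) and Ajalloeian and Stich (2020), with lower bounds by Shyam and Bullins (2026). Wu et al. (2020) and Xu et al. (2020) treat actor-critic with approximation error. The closest second-order result is that of Yin et al. (2019). For adversarial gradient errors of size $\beta$ in dimension $M$, they show that no algorithm guarantees curvature $o(\sqrt\beta)$, and they attain $\tilde O(\beta^{2/5}M^{1/5})$ by injecting large perturbations. We study the unmodified actor-critic algorithm with the bias that it produces itself. Our bounds match, and they exceed $\sqrt\beta$ by an arbitrarily large factor.

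*Dynamics.* Nota and Thomas (2020) observed that a common policy update is not a gradient field. Our example combines a non-gradient bias with the classical delayed loss of stability in slowly varying systems. For a scalar pitchfork bifurcation swept at speed $\varepsilon$ under noise $\sigma$, Berglund and Gentz (2002) bound the delay by $O(\sqrt{\varepsilon|\log\sigma|})$, the same scale that appears here. Our upper bound compares two runs, as in Jin et al. (2021), and adapts the logarithmic convexity method of Agmon and Nirenberg (1967).

**Our Contributions**

- We prove matching upper and lower bounds of order $\min\{1,\sqrt{\beta\log(1/\mu)}\}$ on the curvature left by actor-critic. The upper bound has no explicit dependence on dimension, and the lower bound uses three policy parameters.
- We show that asymptotic saddle avoidance fails for every finite horizon and for every positive bound on the approximation error. It fails on a problem that vanilla policy gradient solves to global optimality with any horizon $H\ge2$.
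- For unstructured bias, we raise the tolerance from $\epsilon^2$ to $\epsilon^{5/4}/\log(1/\epsilon)$ while using $\tilde O(\epsilon^{-4})$ iterations. The exponent $5/4$ is optimal for constant steps $\mu\le\epsilon^2$.

Section 2 fixes notation. Section 3 treats general biased updates, Section 4 treats actor-critic, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Markov Decision Process

Consider a finite Markov decision process $(\mathcal S,\mathcal A,\mathcal P,\mathcal R)$ with initial distribution $\rho_0$ and discount $\gamma\in(0,1)$. A policy $\pi_\theta>0$, with $\theta\in\mathbb R^M$, has action-value function $Q^{\pi_\theta}$ and return $J(\theta)=\mathbb E\sum_h\gamma^h\mathcal R(s_h,a_h)$. The policy gradient theorem states that
$$\nabla J(\theta)=\mathbb E\sum_{h\ge0}\gamma^hQ^{\pi_\theta}(s_h,a_h)\nabla\log\pi_\theta(a_h|s_h).$$

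### 2.2 Policy Gradient Algorithm

The iterates are $\theta_{t+1}=\theta_t+\mu\hat G_t$, where the law of $\hat G_t$ given the past depends only on $\theta_t$. Write $F(\theta_t)$ for its mean and $\Sigma(\theta_t)$ for its covariance. We split the bias into two parts:
$$\theta_{t+1}=\theta_t+\mu\big(F(\theta_t)+\xi_{t+1}\big),\qquad F=\nabla J+b+d.\tag{1}$$
The part $b$ will be Lipschitz, while $d$ will only be bounded.

In double-loop actor-critic, an inner loop first returns a critic $Q_w=w^\top\phi$. An independent trajectory then gives
$$\hat G_t=\sum_{h=0}^{H-1}\gamma^hQ_w(s_h,a_h)\nabla\log\pi_{\theta_t}(a_h|s_h).\tag{2}$$

### 2.3 Second-Order Stationary Points

Let $\lambda_+(\theta)=\max\{0,\lambda_{\max}(\nabla^2J(\theta))\}$. A critical point with $\lambda_+>0$ is a *strict saddle*. If the Hessian is $\chi$-Lipschitz, we call $\theta$ *$\epsilon$-second-order stationary* when $\|\nabla J(\theta)\|\le\epsilon$ and $\lambda_+(\theta)\le\sqrt{\chi\epsilon}$.

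The output $\hat\theta_T$ is drawn uniformly from $\theta_0,\dots,\theta_{T-1}$. Throughout, $\Lambda=\log(1/\mu)$.

## 3 Second-Order Convergence under Persistent Bias

### 3.1 Assumptions

**Assumption 3.1.** We have $|J|\le J_{\max}$, $\|\nabla^2J\|\le L$ and $\|\xi_t\|\le\sigma$, and $\nabla^2J$ is $\chi$-Lipschitz.

**Assumption 3.2.** There are $\rho,\sigma_l>0$ with the following property. If $\|\nabla J(\theta)\|\le\rho$ and $\lambda_+(\theta)>0$, then some top unit eigenvector $v$ of $\nabla^2J(\theta)$ satisfies $v^\top\Sigma(\theta')v\ge\sigma_l^2$ whenever $\|\theta'-\theta\|\le\rho$.

Assumption 3.2 replaces Assumptions 3.4 and 3.5 of Mu and Klabjan. Their excitation condition applies where the gradient is $O(\sqrt\mu)$. We use a fixed radius because a persistent bias can keep the iterates outside that region.

### 3.2 Main Result

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold, $\|b\|\le\beta$, $b$ is $\kappa$-Lipschitz, and $\|d\|\le\zeta$. Let $\mu\le\min\{1/3,1/L\}$ and $\bar\beta^2=\beta^2+\zeta^2+\mu+1/(\mu T)$. Then, from any $\theta_0$,*
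$$\mathbb E\|\nabla J(\hat\theta_T)\|^2\le C\bar\beta^2,\qquad \mathbb E\lambda_+(\hat\theta_T)\le C\Big(\sqrt{(\bar\beta+\kappa^2)\Lambda}+\frac{\zeta^2}{\mu}\Big),$$
*where $C$ depends only on the constants in the two assumptions.*

*Proof.* See Appendix A.

For unstructured bias, take $b=0$, $\mu=(c\epsilon/\log(1/\epsilon))^2$ and $T=\lceil\mu^{-2}\rceil$. Fix a confidence level and choose $c$ small enough. By Markov's inequality, the output is $\epsilon$-second-order stationary at that confidence whenever
$$\zeta\le c\sqrt\mu\,\epsilon^{1/4}=c^2\epsilon^{5/4}/\log(1/\epsilon).$$
The next result shows that this exponent is sharp.

**Proposition 3.4.** *Let $\mu,\omega\in(0,1]$ and $0<\zeta\le2\omega^2$. There is a one-dimensional recursion (1) with $b=0$, $|d|\le\zeta$, $J_{\max}=2$ and $L=\chi=\sigma=\sigma_l=1$ such that*
$$\mathbb P\big(\lambda_+(\theta_t)\le\omega/2\text{ for some }t\le T\big)\le2T\exp\big(-\zeta^2/(8\mu\omega)\big).$$

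*Proof.* Take $J(\theta)=\omega^3(1-\cos(\theta/\omega))$, $\theta_0=0$, and independent uniform signs $\xi_t$. On $I=\{|\theta|\le\zeta/(2\omega)\}$ put $d(\theta)=-J'(\theta)-\omega\theta$, and elsewhere put $d=0$. Then $|d|\le\zeta$, and $J''\ge\omega\cos1>\omega/2$ on $I$.

Until it leaves $I$, the chain agrees with $y_{t+1}=(1-\mu\omega)y_t+\mu\xi_{t+1}$. Each $y_t$ is a sum of independent signs whose squared coefficients total at most $\mu/\omega$. Hoeffding's inequality and a union bound give the claim. ∎

Choose $\omega=2\sqrt\epsilon$ and $\zeta=\epsilon^{5/4-a}$ with $0<a\le1/4$. For every $\mu\le\epsilon^2$, reaching an $\epsilon$-second-order stationary point with constant probability then takes $\exp(\Omega(\epsilon^{-2a}))$ iterations.

## 4 Limits of Actor-Critic Policy Gradient

The bias in Proposition 3.4 cancels the curvature directly. The bias of actor-critic with an accurately trained critic has a Lipschitz constant of only $O(\sqrt\beta)$, apart from a negligible remainder. It traps the iterates by a different mechanism.

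### 4.1 Assumptions

Let $\eta_\theta$ be the stationary distribution of the state-action chain. With $\phi'$ denoting the next feature vector, the TD(0) fixed point is
$$w^*(\theta)=A_\theta^{-1}\mathbb E_{\eta_\theta}[\mathcal R\phi],\qquad A_\theta=\mathbb E_{\eta_\theta}[\phi(\phi-\gamma\phi')^\top].$$

**Assumption 4.1.** The following hold uniformly in $\theta$.

1. $|\mathcal R|\le\mathcal R_{\max}$, $\|\nabla\log\pi_\theta\|\le G$, $\|\nabla^2\log\pi_\theta\|\le B$, and $\nabla^2\log\pi_\theta$ is $\iota$-Lipschitz.
2. From any start, the chain is within $mr^t$ of $\eta_\theta$ in total variation after $t$ steps, where $r<1$.
3. $\|\phi\|\le1$ and $A_\theta+A_\theta^\top\succeq\varsigma I$, where $\varsigma>0$.
4. Both $w^*(\theta)$ and the returned parameter $w$ have norm at most $R$.

This is the setting of Mu and Klabjan without realizability. We say that the *approximation error is at most* $\epsilon_{app}$ if $|Q_{w^*(\theta)}-Q^{\pi_\theta}|\le\epsilon_{app}$ for all $\theta,s,a$. Put
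$$\beta=\epsilon_{app}+\gamma^H,\qquad \zeta_c=\sup_\theta\big\|\mathbb E[w\mid\theta]-w^*(\theta)\big\|.$$

Our results cover every inner loop with small $\zeta_c$, including the ideal one that returns $w^*(\theta)$. For $K$ steps of averaged projected TD(0) with step size $K^{-1/2}$, Theorem 4.8 of Mu and Klabjan gives $\mathbb E\|Q_w-Q_{w^*}\|_{\eta_\theta}^2=O(K^{-1/2}\log K)$. Since $\|Q_w\|^2_{\eta_\theta}\ge\varsigma\|w\|^2/4$, their inner loop has $\zeta_c=\tilde O(K^{-1/4})$.

### 4.2 Setup of the Hard Instance

Let $\mathcal S=\mathcal A=\{\pm1\}^7$. The initial state is uniform, and the next state equals the current action. Write $s\wedge a=s_1a_2-s_2a_1$. For parameters $\alpha,\omega\in(0,1]$, define
$$\mathcal R(s,a)=\alpha\,s\wedge a+s_3,\qquad \pi_\theta(a|s)=2^{-7}\big(1+u(\theta)^\top a\big).$$
Here $\theta=(z,x_1,x_2)$, $c_0=1/16$, and
$$u(\theta)=c_0\big(\cos z,\ \sin z,\ \omega^3f(\theta/\omega),\ \cos x_1,\ \sin x_1,\ \cos x_2,\ \sin x_2\big),$$
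$$f(z,x)=\sum_{i=1}^2g_i(z)(1-\cos x_i),\qquad g_{1,2}(z)=\tfrac14\pm\cos z-\cos^2z.$$
The *full features* are $\frac14(1,\ a_1,\ a_2,\ s_3+\gamma a_3,\ s\wedge a)$. The *reduced features* omit $a_1$ and $a_2$.

We will see that $J=\gamma u_3/(1-\gamma)$, so every point of the line $\mathcal L=\{x=0\}$ is critical. The construction rests on two facts:
$$\max\{g_1(z),g_2(z)\}\ge\tfrac14\ \text{ for all }z,\qquad \int_0^{2\pi}g_i(z)\,dz=-\frac\pi2.\tag{3}$$
Thus every point of $\mathcal L$ is a strict saddle, yet both transverse directions contract on average under steady motion along $\mathcal L$.

The reward $s\wedge a$ supplies that motion. It makes the agent play a cyclic game, like rock-paper-scissors, against its own previous action. In the true gradient, the incentive to beat the last action cancels the incentive to be easy to beat at the next step. Truncation or a missing feature spoils this cancellation and leaves a drift of order $\beta$ in $z$. During each period, noise is amplified by at most $e^{O(\omega^2/\beta)}$ and then damped. When $\omega^2\ll\beta\Lambda$, the amplification is too weak for escape.

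### 4.3 Main Result

**Theorem 4.2.** *Suppose Assumptions 3.2 and 4.1 hold and the approximation error is at most $\epsilon_{app}\le1$. There are $C,\mu_0>0$, depending only on $\gamma$ and the constants in those assumptions, with the following property. If $\mu\le\min\{\beta^2,\mu_0\}$, $\zeta_c\le\mu^{5/8}$ and $T\ge\mu^{-2}$, then*
$$\mathbb E\|\nabla J(\hat\theta_T)\|\le C\beta,\qquad \mathbb E\lambda_+(\hat\theta_T)\le C\min\big\{1,\sqrt{\beta\log(1/\mu)}\big\}.$$

*Proof.* See Appendix B.

**Theorem 4.3.** *There are $c,\mu_0>0$, depending only on $\gamma$, with the following property. Let $\epsilon_{app}\in[0,1]$, $H\ge1$ and $\mu\le\min\{\beta^2,\mu_0\}$. Some instance from Section 4.2 has approximation error at most $\epsilon_{app}$ and, for every inner loop with $\zeta_c\le c\beta$ and output in a ball of suitable radius $R(\gamma)$, satisfies:*

1. *Assumptions 3.2 and 4.1 hold with constants depending only on $\gamma$. In fact $\Sigma(\theta)\succeq cI$ everywhere.*
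2. *From $\theta_0=0$, with probability at least $1-\exp(-\mu^{-1/9})$,*
$$\lambda_+(\theta_t)\ge c\min\big\{1,\sqrt{\beta\log(1/\mu)}\big\}\qquad\text{for all }t\le\exp(\mu^{-1/9}).$$

*Proof.* See Appendix C.

Since $\mu^{5/8}\le\mu^{1/8}\beta$, the lower bound covers the inner loops allowed in Theorem 4.2. The two theorems therefore match for all $\mu^{-2}\le T\le\exp(\mu^{-1/9})$.

For example, fix a small target curvature and let $\mu\to0$. The largest admissible $\beta$ is then $\Theta(1/\log(1/\mu))$, whereas Mu and Klabjan require $O(\mu)$. With a realizable critic, the shortest admissible horizon is
$$H=\frac{\log\log(1/\mu)}{\log(1/\gamma)}+O(1).$$

With decreasing step sizes, the trap can be permanent.

**Theorem 4.4.** *Take $\omega=1$. Every second-order stationary point of $J$ is a global maximum. On $\mathcal L$,*
$$\nabla J=0,\qquad \lambda_+\ge\frac{\gamma}{64(1-\gamma)},\qquad \max J-J=\frac{\gamma}{16(1-\gamma)}.$$
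*For a suitable $c=c(\gamma)>0$, consider either of the following cases:*

- *the full features, which have zero approximation error, with $\alpha=1$, any finite $H$, and $\zeta_c\le c\gamma^H$;*
- *the reduced features, with any $\alpha=\epsilon_{app}\in(0,1]$, any $2\le H\le\infty$, and $\zeta_c\le c\epsilon_{app}$.*

*For each $\delta>0$ there is $\epsilon_0>0$ such that the following holds. If deterministic step sizes $\mu_t>0$ satisfy $\sum\mu_t=\infty$ and $\sum\mu_t^2\le\epsilon_0$, and if $\operatorname{dist}(\theta_0,\mathcal L)\le\epsilon_0$, then $\operatorname{dist}(\theta_t,\mathcal L)\to0$ with probability at least $1-\delta$.*

*Proof.* See Appendix C.

Vanilla policy gradient behaves differently on this problem. Its estimator is unbiased for the gradient of the truncated return $J_H=u_3\sum_{h=1}^{H-1}\gamma^h$, which is a positive multiple of $J$ when $H\ge2$. Its noise is also nondegenerate (Appendix C.3). Apply Theorem 3.3 to $J_H$ with $b=d=0$ and $T=\lceil\mu^{-2}\rceil$. Since $J$ is periodic, compactness gives $J(\hat\theta_T)\to\max J$ in probability as $\mu\to0$, from every initial point.

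## 5 Conclusion

Second-order convergence of actor-critic survives an irremovable error, at a price of order $\sqrt{\beta\log(1/\mu)}$ in curvature. The bias must therefore shrink with the step size, but only logarithmically.

The lower bounds are worst-case statements about the plain update. They start at or very near a saddle, the actor-critic example uses an exact symmetry, and we have not optimized the constants. It remains open which natural policy classes exclude this behavior.

## References

Agmon, S. and Nirenberg, L. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 1967.

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Berglund, N. and Gentz, B. Pathwise description of dynamic pitchfork bifurcations with additive noise. *Probab. Theory Related Fields*, 122:341–388, 2002.

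Daneshmand, H., Kohler, J., Lucchi, A., and Hofmann, T. Escaping saddles with stochastic gradients. *ICML*, 2018.

Fang, C., Lin, Z., and Zhang, T. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.

Jin, C., Netrapalli, P., Ge, R., Kakade, S. M., and Jordan, M. I. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *J. ACM*, 2021.

Mu, S. and Klabjan, D. On the second-order convergence of biased policy gradient algorithms. *ICML*, 2024. arXiv:2311.02546.

Nota, C. and Thomas, P. S. Is the policy gradient a gradient? *AAMAS*, 2020.

Pemantle, R. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.

Shyam, A. and Bullins, B. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.

Tadić, V. B. and Doucet, A. Asymptotic bias of stochastic gradient search. arXiv:1709.00291, 2017.

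Vlaski, S. and Sayed, A. H. Second-order guarantees of stochastic gradient descent in non-convex optimization. arXiv:1908.07023, 2019.

Wu, Y., Zhang, W., Xu, P., and Gu, Q. A finite time analysis of two time-scale actor critic methods. arXiv:2005.01350, 2020.

Xu, T., Wang, Z., and Liang, Y. Improving sample complexity bounds for (natural) actor-critic algorithms. arXiv:2004.12956, 2020.

Yin, D., Chen, Y., Ramchandran, K., and Bartlett, P. Defending against saddle point attack in Byzantine-robust distributed learning. *ICML*, 2019.

Zhang, K., Koppel, A., Zhu, H., and Başar, T. Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM J. Control Optim.*, 2020.

## Appendix A: Proof of Theorem 3.3

### A.1 Key Lemmas and Proof Sketch

The iterates move slowly on average, while a point of large curvature forces fast motion soon afterwards. Such points must therefore be rare.

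**Lemma A.1.** *For every $T'\ge T$, we have $\sum_{t<T'}\mathbb E\big[\|\nabla J(\theta_t)\|^2+\|F(\theta_t)\|^2\big]\le CT'\bar\beta^2$.*

*Proof.* Smoothness and $\mu L\le1$ give
$$\mathbb E[J(\theta_{t+1})\mid\theta_t]\ge J(\theta_t)+\tfrac\mu2\big(\|\nabla J(\theta_t)\|^2-(\beta+\zeta)^2-L\mu\sigma^2\big).$$
Sum over $t$, and use $|J|\le J_{\max}$ and $\|F\|\le\|\nabla J\|+\beta+\zeta$. ∎

The next lemma says that a perturbed power iteration loses only the square of the perturbation in its Rayleigh quotient. No spectral gap is needed.

**Lemma A.2.** *Let $P\succeq0$, $\|u\|=1$ and $q=u^\top Pu\ge1$. If $y=Pu+e$ with $\|e\|\le1/2$, then*
$$y^\top Py/\|y\|^2\ge q-8\|P\|^2\|e\|^2.$$

*Proof.* Put $w=(P-qI)u$, which is orthogonal to $u$. Then
$$y^\top(P-qI)y=q\|w\|^2+w^\top Pw+2e^\top Pw+e^\top(P-qI)e.$$
The right side is at least $\|w\|^2-2\|P\|\|e\|\|w\|-q\|e\|^2\ge-2\|P\|^2\|e\|^2$. Finally, $\|y\|\ge q-\|e\|\ge1/2$. ∎

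**Lemma A.3.** *There are $\delta\in(0,1/2]$ and $C_0$, depending only on the constants in Assumptions 3.1 and 3.2, with the following property. If $\|\nabla J(\theta_0)\|\le\rho$ and*
$$\lambda:=\lambda_+(\theta_0)\ge\delta^{-2}\Big(\sqrt{(\sqrt\mu+\kappa^2)\Lambda}+\zeta^2/\mu\Big),$$
*then $\mu\sum_{t<C_0\Lambda/(\mu\lambda)}\mathbb E\|F(\theta_t)\|>\delta\lambda$.*

*Proof.* See Appendix A.3.

### A.2 Proof of Theorem 3.3

The gradient bound follows from Lemma A.1. For the curvature bound we may assume $\bar\beta\le1$, since $\lambda_+\le L$. Let
$$\omega_0=\delta^{-2}\big(\sqrt{(\bar\beta+\kappa^2)\Lambda}+\zeta^2/\mu\big).$$
For $\omega\in[\omega_0,L]$, put $N=\lceil C_0\Lambda/(\mu\omega)\rceil$. Since $\Lambda/\omega\le\omega/\bar\beta\le L/\bar\beta^2\le L\mu T$, we have $N\le CT$.

Let $\mathcal H_\omega=\{\|\nabla J\|\le\rho,\ \lambda_+\ge\omega\}$. If $\theta_t\in\mathcal H_\omega$, then Lemma A.3, the Markov property and Cauchy–Schwarz give
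$$\sum_{j<N}\mathbb E\big[\|F(\theta_{t+j})\|^2\mid\theta_t\big]\ge\frac{\delta^2\omega^2}{\mu^2N}.$$
Sum over $t<T$ and apply Lemma A.1 with $T'=T+N$. Each time is counted at most $N$ times, so
$$\mathbb P(\hat\theta_T\in\mathcal H_\omega)\le C(\mu N)^2\bar\beta^2/\omega^2\le C(\omega_0/\omega)^4.$$
Integrating over $\omega$ yields
$$\mathbb E\lambda_+(\hat\theta_T)\le C\omega_0+L\,\mathbb P(\|\nabla J(\hat\theta_T)\|>\rho)\le C(\omega_0+\bar\beta^2)\le 2C\omega_0.\qquad∎$$

### A.3 Proof of Lemma A.3

We first choose a large integer $k_0$ and then a small $\delta$. Constants $c,C$ depend on neither. Constants $C'$ may depend on $k_0$ but not on $\delta$. Set
$$n=\lceil1/(\mu\lambda)\rceil,\qquad s=\mu\sqrt n,\qquad k_*=k_0+\big\lceil\log_{3/2}((L+1)/\mu)\big\rceil\le C'\Lambda.$$
Then $1\le\mu\lambda n\le2$ and $\mu/\lambda\le s^2\le2\mu/\lambda$. Since $\sqrt\mu\,\Lambda\le1$, the hypothesis on $\lambda$ implies
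$$\Lambda s\le\delta\lambda,\qquad\Lambda\kappa^2\le\delta^2\lambda^2,\qquad\zeta\le\delta\lambda s.\tag{4}$$
As $k_*n\le C'\Lambda/(\mu\lambda)$, it suffices to derive a contradiction from $\mu\sum_{t<k_*n}\mathbb E\|F(\theta_t)\|\le\delta\lambda$.

*Step 1: Two slow runs.* Let $\theta_t,\theta'_t$ be independent runs from $\theta_0$, and define
$$\Delta_t=\theta_t-\theta'_t,\qquad S_t=\int_0^1\nabla^2J(\theta'_t+y\Delta_t)\,dy,$$
$$\ell_k=\max_{0\le j\le n}\big(\|\theta_{kn+j}-\theta_{kn}\|+\|\theta'_{kn+j}-\theta'_{kn}\|\big).$$
Then $\nabla J(\theta_t)-\nabla J(\theta'_t)=S_t\Delta_t$, and $\|S_{kn+j}-S_{kn}\|\le\chi\ell_k$ for $j\le n$.

Doob's inequality and (4) give $\mathbb E\sum_{k<k_*}\ell_k\le2\delta\lambda+4\sigma k_*s\le C'\delta\lambda$. Hence the event
$$\mathcal E=\Big\{\sum_{k<k_*}\ell_k\le\sqrt\delta\,\lambda\Big\}$$
has probability at least $1-C'\sqrt\delta$. On $\mathcal E$, for small $\delta$ and all $t\le k_*n$,
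$$\|S_t-S_0\|\le\chi\sqrt\delta\,\lambda,\quad S_t\preceq2\lambda I,\quad\|\theta_t-\theta_0\|\le\rho,\quad\|\Delta_t\|\le L.\tag{5}$$
Also $I+\mu S_t\succeq0$. So on $\mathcal E$ the matrices $P_k=(I+\mu S_{kn})^n$ satisfy
$$0\preceq P_k\preceq e^4I,\qquad\|P_{k+1}-P_k\|\le C\ell_k/\lambda.\tag{6}$$

*Step 2: Freezing the Hessian.* Consider a stretch of $pn$ steps starting at $t_0=kn$, where $p\in\{1,k_0\}$. Put $S=S_{t_0}$ and $a=(\kappa+\max_t\|S_t-S\|)/\lambda$, with the maximum taken over the stretch. Define
$$Z_j=\mu\sum_{i<j}(I+\mu S)^{j-1-i}(\xi_{t_0+i+1}-\xi'_{t_0+i+1}),\qquad Y=\|Z_{pn}\|+\frac1n\sum_{j<pn}\|Z_j\|.$$
If $S\preceq2\lambda I$, these matrix powers have norm at most $e^{4p}$. This event is determined at time $t_0$. Orthogonality of martingale differences therefore gives $\mathbb E[Y\mathbf 1\{S\preceq2\lambda I\}]\le C_ps$, where $C_p$ may depend on $p$.

Let $W_j=\Delta_{t_0+j}-(I+\mu S)^j\Delta_{t_0}-Z_j$. Unrolling (1) on $\mathcal E$ and using (4) gives
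$$\max_j\|W_j\|\le e^{4p}\mu\sum_{i<pn}\big(a\lambda\|\Delta_{t_0+i}\|+2\zeta\big)\le C_p\Big(a\big(\|\Delta_{t_0}\|+Y+\max_j\|W_j\|\big)+\delta s\Big).$$
On $\mathcal E$ we have $a\le C\sqrt\delta$, so the maximum on the right can be absorbed. Thus
$$\|W_{pn}\|\le C_p\big(a\|\Delta_{t_0}\|+aY+\delta s\big).\tag{7}$$

We use one initial stretch with $p=k_0$, and denote its $Z_{pn}$ and $Y$ by $U$ and $Y_{\rm in}$. For $k_0\le k<k_*$ we use the stretch with $t_0=kn$ and $p=1$, and denote its $Y$ by $Y_k$.

*Step 3: Noise creates an expanding direction.* Let $v$ be the eigenvector of $S_0=\nabla^2J(\theta_0)$ from Assumption 3.2. The variable $v^\top U$ is a sum of martingale differences bounded by $2\sigma\mu(1+\mu\lambda)^j$ for $j<k_0n$. Since $(1+\mu\lambda)^n\ge2$,
$$V:=\mu^2\sum_{j<k_0n}(1+\mu\lambda)^{2j}\ge4^{k_0-1}s^2.$$
Once $\mathbb P(\mathcal E)\ge1/2$, Assumption 3.2 and (5) give $\mathbb E(v^\top U)^2\ge\sigma_l^2V/2$. Azuma's inequality gives $\mathbb E(v^\top U)^4\le CV^2$. By the Paley–Zygmund inequality,
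$$\|U\|\ge c\,2^{k_0}s$$
with probability at least some $p_0>0$ that is independent of $k_0$ and $\delta$.

Let $\Pi$ project onto the eigenspaces of $P_0$ with eigenvalues at most $1.9$. Since $\|(I+\mu S_0)^j\Pi\|\le1.9^{j/n}$, we have $\mathbb E\|\Pi U\|^2\le C\,1.9^{2k_0}s^2$. By Markov's inequality and a union bound, with probability at least $1-p_0/3$,
$$\|\Pi U\|\le C\,1.9^{k_0}s,\qquad Y_{\rm in}\le C's,\qquad Y_k\mathbf 1\{S_{kn}\preceq2\lambda I\}\le C\,1.1^{k-k_0}s\ \text{ for all }k.$$
For small $\delta$, also $\mathbb P(\mathcal E)\ge1-p_0/3$. Fix an outcome on which all three events hold.

Write $D_k=\Delta_{kn}$ and $q_k=D_k^\top P_kD_k/\|D_k\|^2$. By (7) and $\Delta_0=0$, we have $\|D_{k_0}-U\|\le C'\sqrt\delta\,s\le s$. Using (6), for large $k_0$ and small $\delta$ we obtain
$$\|D_{k_0}\|\ge c\,2^{k_0}s\ge s,\qquad q_{k_0}\ge1.9\big(1-C\,0.95^{2k_0}\big)-C\sqrt\delta\ge1.7.$$

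*Step 4: Expansion persists.* We prove by induction that, for $k_0\le k\le k_*$,
$$q_k\ge1.6,\qquad\|D_k\|\ge1.5^{k-k_0}\|D_{k_0}\|.\tag{8}$$
Suppose (8) holds up to some $k<k_*$. For $k_0\le j\le k$, inequality (7) gives
$$e_j:=\frac{\|D_{j+1}-P_jD_j\|}{\|D_j\|}\le C\Big(\frac{\ell_j+\kappa}{\lambda}+2^{-k_0}\Big(\frac{1.1}{1.5}\Big)^{j-k_0}\Big).$$
By (4) and the definition of $\mathcal E$, we get $\sum_je_j^2\le C'\delta+C4^{-k_0}$. Our order of choices makes this as small as we wish.

In particular each $e_j\le0.1$, so $\|D_{k+1}\|\ge(q_k-e_k)\|D_k\|\ge1.5\|D_k\|$. Lemma A.2 and (6) give
$$q_{k+1}\ge q_{k_0}-C\sum_je_j^2-C\sum_j\ell_j/\lambda\ge1.6.$$
This proves (8). Since $s\ge\mu$, it follows that $\|D_{k_*}\|\ge L+1$, contradicting (5). ∎

## Appendix B: Proof of Theorem 4.2

Under item 1 of Assumption 4.1, $J$ has Lipschitz gradient and Hessian, with constants depending only on $\gamma,\mathcal R_{\max},G,B,\iota$ (Zhang et al., 2020, Lemmas 3.2 and 5.4). Both $J$ and the estimator (2) are bounded, so Assumption 3.1 holds. Define
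$$\Psi(\theta)=\sum_{h<H}\gamma^h\,\mathbb E\big[\nabla\log\pi_\theta(a_h|s_h)\phi(s_h,a_h)^\top\big].$$
Then (1) holds with $b=\Psi w^*-\nabla J$ and $d=\Psi(\mathbb E[w\mid\theta]-w^*)$. The policy gradient theorem gives $\|b\|\le C\beta$, and clearly $\|d\|\le C\mu^{5/8}$.

To bound $\kappa$, call a function of $\theta$ *regular* if it is bounded and has a bounded, Lipschitz derivative, with constants depending only on $\gamma$ and Assumption 4.1. Products of regular functions are regular. So is the inverse of a regular matrix function, provided the inverse is bounded.

The state-action transition matrix $P_\theta$ is regular in the $\ell_\infty$ operator norm, since its first two derivatives are bounded by $G$ and $G^2+B$. The initial state-action law is likewise regular in $\ell_1$. The first two derivatives of $P_\theta^h$ are $O(h)$ and $O(h^2)$, so $\Psi$ is regular uniformly in $H$.

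For a fixed probability vector $\nu$, we have $\eta_\theta^\top=\nu^\top(I-P_\theta+\mathbf 1\nu^\top)^{-1}$. This inverse sends a vector $y$ to
$$\tilde y+(\eta_\theta^\top y-\nu^\top\tilde y)\mathbf 1,\qquad\text{where }\tilde y=\sum_{k\ge0}(P_\theta^k-\mathbf 1\eta_\theta^\top)y.$$
It is therefore bounded by the mixing assumption. Hence $\eta_\theta$ and $A_\theta$ are regular. Since $\|A_\theta^{-1}\|\le2/\varsigma$, so are $w^*$ and $b$.

Taylor's formula now gives Landau's inequality $\|Db\|\le2\sup\|b\|/t+Ct$ for every $t>0$. Taking $t=\sqrt\beta$ yields $\kappa^2\le C\beta$. In Theorem 3.3 we also have $\bar\beta\le C\beta$ and $\zeta^2/\mu\le C\mu^{1/4}\le C\sqrt\beta$. Together with $\lambda_+\le L$, this proves the theorem. ∎

## Appendix C: Proofs of Theorems 4.3 and 4.4

### C.1 Key Lemmas and Proof Sketch

We compute the mean update exactly and show that each period of motion along $\mathcal L$ contracts the distance to $\mathcal L$. All constants in this appendix depend only on $\gamma$.

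Put $\Gamma=\sum_{h<H}\gamma^h$. Absorbing the factor $1/4$ into the coefficients, write
$$Q_w=w_0+w_1a_1+w_2a_2+w_3(s_3+\gamma a_3)+w_4\,s\wedge a,$$
and let $\bar w=\mathbb E[w\mid\theta]$. We use the rescaled coordinates $(Z,X)=(z,x)/\omega$.

**Lemma C.1.** *The instance satisfies Assumption 4.1 uniformly in $\alpha$ and $\omega$. Moreover, $J=\gamma u_3/(1-\gamma)$, $|\bar w_3-1|\le\zeta_c$ and $\Sigma\succeq\frac23c_0^2\bar w_3^2I$. The approximation error is zero for the full features and at most $\alpha$ for the reduced features. Define*
$$b_0=\begin{cases}-\alpha c_0^2\gamma^H&\text{(full)},\\[2pt] \dfrac{2\alpha c_0^2(\Gamma-1)}{2+\gamma c_0^2}&\text{(reduced, }H\ge2),\end{cases}\qquad A=\frac{\gamma\Gamma c_0\omega^2}{|b_0|}.$$
*Then the mean update is*
$$F_{x_i}=A|b_0|\,\bar w_3\,g_i(Z)\sin X_i,\qquad F_z=b_0+O\big(\zeta_c+A|b_0|\|X\|^2\big).\tag{9}$$

*Proof.* See Appendix C.3.

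For step sizes $\mu_t$ with infinite sum, let $h_t=\mu_t|b_0|/\omega$. Divide time into *laps*: set $t_0=0$, and let $t_{k+1}$ be the first time at which $\sum_{t_k\le t<t_{k+1}}h_t\ge2\pi$. These times are deterministic. The noise accumulated in lap $k$ is
$$N_k=\max_{t_k\le t\le t_{k+1}}\Big\|\sum_{j=t_k}^{t-1}\mu_j\xi_{j+1}/\omega\Big\|_\infty.$$

**Lemma C.2.** *There is $\delta_0\in(0,1)$ with the following property. Suppose $A\ge1$, $\zeta_c\le\delta_0|b_0|$, and $Ah_t\le\delta_0$ for all $t$. Put $N=\delta_0e^{-31A}$. If $\|X_0\|_\infty\le N$ and $N_0,\dots,N_k\le N$, then*
$$\max_{t_k\le t\le t_{k+1}}\|X_t\|_\infty\le e^{14A}\big(\|X_{t_k}\|_\infty+N_k\big)\le\delta_0e^{-A},\tag{10}$$
$$\|X_{t_{k+1}}\|_\infty\le e^{-1}\|X_{t_k}\|_\infty+e^{14A}N_k.\tag{11}$$

*Proof.* See Appendix C.4.

### C.2 Proofs of the Theorems

*Proof of Theorem 4.3.* If $\gamma^H\ge\gamma\epsilon_{app}$, use the full features with $\alpha=1$. Otherwise $H\ge2$, and we use the reduced features with $\alpha=\epsilon_{app}$. In both cases $c\beta\le|b_0|\le\gamma\Gamma c_0^2$. Part 1 follows from Lemma C.1.

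The choice $\omega=1$ would give $A\ge16$. Take the largest $\omega\le1$ for which $A\le\Lambda/500$. For small $\mu_0$, we then have
$$A\ge1,\qquad Ah_t=\mu\gamma\Gamma c_0\omega\le\delta_0,\qquad\omega\ge c\min\{1,\sqrt{\beta\Lambda}\}.$$
In particular $\omega|b_0|\ge c\beta^{3/2}\ge c\mu^{3/4}$.

A lap has at most $7\omega/(\mu|b_0|)$ steps, and each noise increment is at most $C\mu/\omega$. The squares of these bounds sum to at most $C\mu^{1/4}$. On the other hand, $N^2=\delta_0^2e^{-62A}\ge\delta_0^2\mu^{1/8}$. The maximal Azuma inequality gives
$$\mathbb P(N_k>N)\le6\exp(-c\mu^{-1/8}).$$
Take a union bound over the first $\lceil\exp(\mu^{-1/9})\rceil$ laps. For small $\mu_0$, (10) holds throughout these laps with the stated probability. On that event $\cos X_i\ge1/2$, so (3) gives
$$\lambda_+\ge\max_i\partial_{x_i}^2J=\frac{\gamma c_0\omega}{1-\gamma}\max_i g_i(Z)\cos X_i\ge\frac{\gamma c_0\omega}{8(1-\gamma)}.\qquad∎$$

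*Proof of Theorem 4.4.* Suppose $\nabla f=0$ and $\nabla^2f\preceq0$ at $(z,x)$. If $g_i(z)\ne0$, then $\sin x_i=0$. If $g_i(z)=0$, the corresponding diagonal entry of the Hessian vanishes, which forces the mixed derivative $g_i'(z)\sin x_i$ to vanish. The zeros of $g_i$ are simple, so again $\sin x_i=0$.

By (3), some $g_i(z)$ is positive, and for that index $\cos x_i=-1$. Hence $f(\cdot,x)$ is one of $2g_1$, $2g_2$ and $1-4\cos^2z$. Their second-order stationary points have $\cos z=\frac12$, $-\frac12$ and $0$ respectively, and the value there is $1$ in each case. The periodic function $f$ attains its maximum, so $\max f=1$. The claims about $J$ and $\mathcal L$ follow from this and (3).

For the dynamics, note that $A\ge16$ and $N>0$ do not depend on the step sizes. Doob's inequality gives
$$\sum_k\mathbb EN_k^2\le C\sum_t\mu_t^2\le C\epsilon_0.$$
Thus $N_k\to0$ almost surely, and $\mathbb P(\sup_kN_k>N)\le C\epsilon_0/N^2$. For small $\epsilon_0$, Lemma C.2 therefore applies to every lap with probability at least $1-\delta$. Then (11) gives $X_{t_k}\to0$, and (10) gives $X_t\to0$. ∎

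### C.3 Proof of Lemma C.1

*Regularity.* We have $-7/4\le g_i\le1/2$, and at most one $g_i$ is negative. So $|f|\le7/2$ and $\|u\|_1\le c_0(3\sqrt2+7/2)<1/2$. The derivatives of $u$ up to order three are bounded uniformly in $\omega$. This gives item 1 of Assumption 4.1.

Under $\pi_\theta$, the actions are independent, with $\mathbb Ea=u$ and $\mathbb Eaa^\top=I$. The chain reaches $\eta_\theta=\pi_\theta\otimes\pi_\theta$ in two steps, which gives item 2.

The features have norm at most $1$. They are orthogonal under the uniform law, and $\eta_\theta$ is at least a quarter of that law. Hence $\mathbb E_{\eta_\theta}\phi\phi^\top\succeq I/64$. Stationarity and Cauchy–Schwarz give $A_\theta+A_\theta^\top\succeq(1-\gamma)I/32$. This proves item 3 and bounds $w^*$ by a radius $R(\gamma)$.

*Values.* Substitution in the Bellman equation, using $u\wedge u=0$, verifies that
$$V^{\pi_\theta}(s)=\alpha\,s\wedge u+s_3+\frac{\gamma u_3}{1-\gamma}.$$
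Hence $J=\gamma u_3/(1-\gamma)$. The full features represent $Q^{\pi_\theta}(s,a)=\mathcal R(s,a)+\gamma V^{\pi_\theta}(a)$ exactly, with
$$w^*=\Big(\frac{\gamma^2u_3}{1-\gamma},\ \gamma\alpha u_2,\ -\gamma\alpha u_1,\ 1,\ \alpha\Big).$$

For the reduced features, keep these values of $w_0$ and $w_3$ and set $w_1=w_2=0$. The Bellman residual is
$$(\alpha-w_4)\,s\wedge a+\gamma w_4\,a\wedge u.$$
Under $\eta_\theta$ it is orthogonal to $1$, $s_3$ and $a_3$. Its inner product with $s\wedge a$ is $2(\alpha-w_4)-\gamma c_0^2w_4$. The unique TD fixed point therefore has $w_4^*=2\alpha/(2+\gamma c_0^2)$. Its approximation error is at most $2|\alpha-w_4^*|+\sqrt2\,\alpha c_0\le\alpha$.

*Mean update.* Let $\psi(a)=\nabla\log\pi_\theta(a)$, so that $\mathbb E\psi=0$ and $\mathbb E[a_i\psi]=\nabla u_i$. At each time the state is independent of the action. It has mean $0$ initially and mean $u$ afterwards. Thus (2) has mean
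$$F=\Gamma\big(\bar w_1\nabla u_1+\bar w_2\nabla u_2+\gamma\bar w_3\nabla u_3\big)+(\Gamma-1)\bar w_4\big(u_1\nabla u_2-u_2\nabla u_1\big).$$
Only $\nabla u_3$ has components along $x$, which gives the first part of (9).

For the second part, note that $u_1\nabla u_2-u_2\nabla u_1=(c_0^2,0,0)$ and $(1-\gamma)\Gamma-1=-\gamma^H$. At $\bar w=w^*$, the terms not involving $\nabla u_3$ therefore sum to $(b_0,0,0)$. Replacing $w^*$ by $\bar w$ changes them by $O(\zeta_c)$. Finally, $|\partial_zu_3|\le c_0\omega^2\|X\|^2$.

*Noise.* Condition on the critic and on all actions. The initial state remains uniform, and it enters (2) only through the term $h=0$. If $a$ is the initial action, the conditional covariance is $(w_3^2+2w_4^2)\psi(a)\psi(a)^\top$. By the law of total covariance and $1+u^\top a\le3/2$,
$$\Sigma\succeq\bar w_3^2\,\mathbb E\psi\psi^\top\succeq\tfrac23\bar w_3^2(Du)^\top Du\succeq\tfrac23c_0^2\bar w_3^2I.$$
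The vanilla estimator depends on the initial state $s$ only through $\mathcal R(s,a)\psi(a)$. The same bound therefore holds for it, with $\bar w_3$ replaced by $1$. ∎

### C.4 Proof of Lemma C.2

We induct on $k$, with the additional hypothesis $\|X_{t_k}\|_\infty\le2e^{14A}N$. Fix a sample path and a coordinate $i$. By (9),
$$X_{t+1,i}=(1+Ah_tp_t)X_{t,i}+\nu_t,\qquad p_t=\bar w_3(\theta_t)\,g_i(Z_t)\frac{\sin X_{t,i}}{X_{t,i}}.$$
Here $\nu_t$ is the corresponding coordinate of $\mu_t\xi_{t+1}/\omega$, and the quotient equals $1$ at zero. For small $\delta_0$, we have $|p_t|\le2$, every factor $1+Ah_tp_t$ is positive, and the $h_t$ in one lap sum to at most $7$.

Write
$$X_{t,i}=X_{t_k,i}\prod_{t_k\le j<t}(1+Ah_jp_j)+E_t,$$
so that $E_{t_k}=0$ and $E_{t+1}=(1+Ah_tp_t)E_t+\nu_t$. The quantity
$$y_t=\Big|E_t-\sum_{t_k\le j<t}\nu_j\Big|+N_k$$
dominates $|E_t|$ and satisfies $y_{t+1}\le(1+2Ah_t)y_t$. Hence $|E_t|\le e^{14A}N_k$ throughout the lap. This proves the first inequality in (10). The second follows from the induction hypothesis, since $3e^{28A}N\le\delta_0e^{-A}$.

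By (10), $A\|X_t\|^2=O(\delta_0)$ throughout the lap. So (9) and $N_k\le\delta_0$ give
$$Z_t=Z_{t_k}+\operatorname{sign}(b_0)\sum_{t_k\le j<t}h_j+O(\delta_0),\qquad p_t=g_i(Z_t)+O(\delta_0).$$
Up to an error $O(\delta_0)$, the sum of $h_tp_t$ over the lap is thus a Riemann sum for $g_i$ over one period, with mesh at most $\delta_0$. By (3), for small $\delta_0$,
$$\sum_{t_k\le t<t_{k+1}}h_tp_t=-\frac\pi2+O(\delta_0)\le-1.$$
The product over the whole lap therefore lies in $(0,e^{-A}]$, which proves (11). Since $2/e+1<2$, inequality (11) also gives the induction hypothesis for the next lap. ∎
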